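# Preemptive Scheduling of Markov Decision Processes: A Constant Ratio Offline and Θ(log m) Online

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study preemptive stochastic scheduling on $m$ machines when the scheduler must decide how each job is processed as well as when. The objective is the expected sum of weighted completion times. Jobs are independent, finite, acyclic Markov decision processes with release dates, and a job occupies one machine at a time. This covers unrelated machines with machine-dependent distributions, flexible shops, tests and restarts.

We give a randomized policy that runs in expected polynomial time and is within a factor 56 of the best adaptive policy, for all distributions and any number of machines. If jobs arrive online, the best possible guarantee, without regard to running time, is $\Theta(\log m)$. The lower bound holds for randomized policies and unit weights. If every job must stay on the machine of its first step, the guarantees improve to $2+\varepsilon$ offline and $3+2\sqrt2$ online.

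## 1 Introduction

Megow and Vredeveld [19] showed that preemption changes the nature of stochastic scheduling. On identical machines their online policies are within a factor 2 of the optimum for all processing time distributions, whereas the corresponding nonpreemptive guarantees grow with the variance. Their proof rests on the optimality of the Gittins index rule on one machine. They point out that the linear programming methods of the nonpreemptive theory did not appear to be available.

The index theorem needs jobs that leave nothing to decide except when to work on them. It fails, even on one machine, if a job can be tested, restarted or processed by alternative methods. It also gives no advice if the distribution of a job depends on the machine. In this paper we determine how far distribution-free guarantees extend. Offline, a constant guarantee holds for arbitrary decisions within the jobs. Online, it holds if jobs do not change machines, and in general a factor $\Theta(\log m)$ is necessary and sufficient.

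**Problem definition.** There are $m$ machines and jobs $1,\dots,n$, numbered in order of release. Job $j$ has a weight $w_j>0$, a release date $r_j\ge 0$ and finitely many *states*, among them an initial state and a different final state. Every non-final state $u$ has its own finite, nonempty set $\mathcal A(u)$ of *steps*.

Step $a$ needs time $p_{ia}\in\{1,2,\dots\}\cup\{\infty\}$ on machine $i$, and at least one of these times is finite. Running it for time $\delta$ on machine $i$ accomplishes the fraction $\delta/p_{ia}$ of the step. When the step is complete, the job moves to state $u'$ with probability $q_a(u')$. This outcome is independent of everything else and is observed only then. The transitions are acyclic. The completion time $C_j$ is the time at which job $j$ reaches its final state.

At any moment a machine serves at most one job, and a job uses at most one machine. A step may be interrupted at any real time and resumed on any machine. It may also be given up for another step of the same state, in which case the work on it is lost. We minimize $\mathbb E[\sum_j w_jC_j]$. The following problems are special cases.

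- The problem $\mathrm P\,|\,r_j,pmtn\,|\,\mathbb E[\sum w_jC_j]$ of [19]. A step leads from one possible value of the processing time to the next.
- Unrelated machines with an arbitrary finitely supported distribution for each pair of job and machine. The first step selects the machine.
- Flexible job shops with random operation lengths and random or alternative routes.
- Jobs with optional tests, alternative methods or a bounded number of restarts.

We call a job *non-migratory* if each of its steps can run on only one machine, and steps that can follow each other use the same machine. The jobs of the second example are non-migratory, and so is every job when $m=1$.

A *policy* may be randomized and may use every outcome observed so far, but no future outcome. An *offline* policy knows the descriptions of all jobs from the start. An *online* policy learns of job $j$ at time $r_j$. The instance is fixed in advance.

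**Definition 1.** *A policy has performance guarantee $\rho$ if, on every instance, its expected cost is at most $\rho$ times that of every offline policy.*

Throughout, we fix an arbitrary offline policy $\Pi^*$ of finite expected cost. We write $\mathrm{OPT}$ for this cost and $C_j^*$ for its completion times. Running times refer to an input that lists all states and steps. Arithmetic on reals and the drawing of a uniform or exponential variable count as single operations.

**Previous work.** For jobs without decisions on one machine and without release dates, the index rule of Sevcik and Gittins is optimal [10, 22]. Megow and Vredeveld [19] obtained the guarantee 2 for identical machines with online arrivals.

Bandits with decisions are known as superprocesses. Whittle [27] gave a restrictive condition under which an index rule remains optimal for them. Constant-factor approximations are known for maximizing reward within a finite horizon on one machine [11, 18]. Chawla et al. [8] study the loss from fixing the decisions of each process separately in selection problems. Levi, Magnanti and Shaposhnik [17] analyze a particular single-machine model with tests.

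For nonpreemptive stochastic jobs on unrelated machines, Skutella, Sviridenko and Uetz [25] and, online, Gupta et al. [12] give guarantees that are linear in the largest squared coefficient of variation. This dependence is unavoidable for nonpreemptive policies that fix the assignment in advance [25]. With preemption, non-clairvoyant algorithms have constant ratios on unrelated machines and under packing constraints [14, 15]. There, however, a job is a single unknown amount of work that can be moved between machines of known speeds, so no decision is irrevocable. For deterministic shops, Queyranne and Sviridenko [20] give polylogarithmic guarantees.

We know of no published distribution-free constant guarantee for machine-dependent distributions, or for general jobs with decisions.

**Our contribution.** We prove the following bounds. None depends on the distributions, the number of jobs or the number of states.

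| | offline | online |
|---|---|---|
| general jobs | $56$ (Theorem 4) | $\Theta(\log m)$ (Theorems 5 and 6) |
| non-migratory jobs | $2+\varepsilon$ (Theorem 1) | $3+2\sqrt2$ (Theorem 2) |

Both offline policies are randomized and run in expected polynomial time. The policy of Theorem 2 is deterministic, and it is polynomial when the only decision is the choice of the machine. We make no claim on the running time in Theorem 5. For the problem of [19] itself, we do not improve the guarantee 2.

Behind the offline results is a structural fact. An optimal policy may let each decision depend on the states of all jobs. We show that this coordination is worth at most a constant factor: every policy can be replaced by one in which each job decides from its own history alone, and no expected completion time grows by more than a factor 55 (Corollary 1). The online lower bound shows that ignorance of future jobs is more costly than ignorance of the other jobs' outcomes.

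Several ingredients come from elsewhere.

- Imposing capacities only in expectation goes back to Whittle [28], and flow relaxations like ours appear in [11, 18]. The rounding in Theorem 1 is in the spirit of Schulz and Skutella [21].
- Theorem 2 combines the rule F-GIPP of [19] with Weber's prevailing charges [26] and an inner product argument as in [9].
- For general jobs we hide the real jobs among simulated ones in a stationary product-form queueing network. Such networks were emulated in [23, 24] to bound steady-state delays. Geometric phases with a random offset are from [7, 13].
- Theorem 5 uses the greedy method for convex potentials [2, 3], with a potential designed to weigh load against unfinished weight on all time scales. Theorem 6 adapts the halving construction from online routing [1].

Section 2 derives the lower bound on the optimum. Section 3 treats non-migratory jobs. Sections 4 and 5 treat general jobs offline and online.

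## 2 Plans and a lower bound on the optimum

A *plan* for job $j$ is a randomized rule that sees only the history of this job and its own random choices. It names the next step, a machine for that step, and a real number, the *label* of the step. Labels do not decrease from one step to the next.

We think of the outcomes of all steps as drawn in advance. A plan then determines a random sequence of steps, machines and labels, which we call the *trace* of the job. The trace does not depend on when the steps are executed, and the traces of different jobs are independent. A step $a$ placed on machine $i$ has *length* $p_{ia}$. We write

- $D_j$ for the total length of the trace,
- $V_j$ for its last label,
- $L_{ij}(t)$ for the total length of its steps on machine $i$ with label at most $t$.

**Lemma 1.** *There are plans such that all labels of job $j$ are at least $\max\{1,r_j\}$, the label $V_j$ is distributed as $C^*_j$, $r_j+\mathbb E[D_j]\le\mathbb E[C_j^*]$, and*
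$$\sum_j\mathbb E[L_{ij}(t)]\le t\qquad\text{for all } i \text{ and all } t\ge0. \tag{1}$$

*Proof.* The plan for job $j$ simulates $\Pi^*$, drawing private outcomes for all other jobs. It runs the simulation up to the moment $t$ at which a step $a$ of job $j$ is completed. The outcome of $a$ is not needed up to that moment. Let $\varphi_i$ be the fraction of $a$ done on machine $i$. The plan names step $a$ with label $t$ and chooses machine $i$ with probability $\varphi_i$. It then feeds the true outcome of $a$ into the simulation and continues.

Each simulation is distributed as a true run of $\Pi^*$. A step takes at least one time unit, so the claims on the labels follow. The expected length that $a$ contributes to machine $i$ is $\varphi_ip_{ia}$, which is time that $\Pi^*$ spends on $a$ on that machine. By time $t$ a machine has worked for at most $t$ time units, which gives (1). Job $j$ is processed for at most $C_j^*-r_j$ time units, which gives the bound on $\mathbb E[D_j]$. □

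Plans that are almost as good can be found by linear programming.

**Lemma 2.** *Let $\alpha,\beta\ge0$ and $\varepsilon>0$. In time polynomial in the input size and $1/\varepsilon$ one can compute plans with labels at least $\max\{1,r_j\}$ that satisfy (1) and*
$$\sum_jw_j\big(\alpha\,\mathbb E[V_j]+\beta\,(r_j+\mathbb E[D_j])\big)\le\big((1+\varepsilon)\alpha+\beta\big)\,\mathrm{OPT}. \tag{2}$$

*Proof.* Let $t_k=(1+\varepsilon)^k$ for $k=0,\dots,K$. Here $K$ is the first index for which $t_K$ is at least $\max_jr_j$ plus the sum of all finite $p_{ia}$. In the plans of Lemma 1, round every label up to the next $t_k$, and replace labels above $t_K$ by $t_K$. The resulting plans satisfy (1) and (2).

For plans with such labels, let $x_{iak}$ be the probability that step $a$ is taken on machine $i$ with label $t_k$. Let $y_{uk}$ be the probability that the job is in the non-final state $u$ after all its steps with label at most $t_k$. Put $y_{u,-1}=1$ for initial states and $y_{u,-1}=0$ otherwise. A step is chosen before its outcome is known. Hence these nonnegative numbers satisfy
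$$y_{u,k-1}+\sum_{i,a}q_a(u)\,x_{iak}=y_{uk}+\sum_{i}\sum_{a\in\mathcal A(u)}x_{iak},\qquad y_{uK}=0, \tag{3}$$
$$\sum_{k'\le k}\sum_a p_{ia}x_{iak'}\le t_k \tag{4}$$
for all $u$, $i$ and $k$. Variables $x_{iak}$ are omitted if $p_{ia}=\infty$ or if $t_k$ is smaller than the release date of the job. Summing over the steps of job $j$, we have
$$\mathbb E[D_j]=\sum_{i,a,k} p_{ia}x_{iak},\qquad \mathbb E[V_j]=\sum_{i,a,k} t_k\,q_a(\text{final})\,x_{iak}.$$
So minimizing the left side of (2) subject to (3) and (4) is a linear program of polynomial size. Its value is at most the right side of (2).

Conversely, every solution defines plans. A job starts in its initial state at level $0$. In state $u$ at level $k$, it takes step $a\in\mathcal A(u)$ on machine $i$ with label $t_k$, or it moves on to level $k+1$. The probabilities of these options are proportional to $x_{iak}$ and $y_{uk}$, respectively. Use (3) and induction over $k$ and a topological order of the states. This shows that the plans realize exactly the probabilities $x$ and $y$. Then (4) gives (1). □

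## 3 Jobs that stay on one machine

### 3.1 An offline policy

> **Algorithm 1: Smallest Label First.** Compute the plans of Lemma 2 for $\alpha=\beta=1$, and let every job follow its plan. Among the current steps of its released jobs, each machine processes one with the smallest label.

**Theorem 1.** *For non-migratory jobs, Smallest Label First has performance guarantee $2+\varepsilon$.*

*Proof.* Condition on the trace of job $j$, and let $i$ be its machine. Between $r_j$ and $C_j$, machine $i$ is busy with steps of label at most $V_j$. Therefore
$$C_j\le r_j+D_j+\sum_{k\ne j}L_{ik}(V_j).$$
The other traces are independent of the conditioning, so the sum has expectation at most $V_j$ by (1). Now apply (2). □

### 3.2 An online Gittins index policy

A *strategy* $\sigma$ for job $j$ is a deterministic rule that chooses the next step from the history of the job. There are finitely many strategies. For a non-migratory job, $\sigma$ determines the machine $i(\sigma)$. Let $D_\sigma$ be the total length of the steps taken under $\sigma$.

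Fix $\sigma$ and a price $\lambda>0$, and consider the following stopping problem. Processing costs $\lambda$ per time unit, completing the job earns $w_j$, and one may stop before any step. Let $g_\sigma(\lambda)$ be the optimal expected profit.

After any history in which the job is unfinished, consider the profit from taking one more step and then acting optimally. It is continuous and strictly decreasing in $\lambda$, equals $w_j$ at $\lambda=0$, and is negative for large $\lambda$. Its zero is the *Gittins index* of that history. Continuing is optimal if the index is at least $\lambda$, and stopping is optimal if it is at most $\lambda$.

The *priority* of a step is the smallest index met up to the moment the step begins. For the jobs of [19], it is the rank of the quantum that contains the step. Let $e_\sigma(\lambda)$ and $s_\sigma(\lambda)$ be the expected total length of the steps with priority exactly $\lambda$ and at least $\lambda$, respectively.

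At price $\lambda$ it is optimal to perform the steps of priority at least $\lambda$. It is also optimal to perform only those of priority above $\lambda$. Comparing the two profits gives
$$w_j\Pr[\text{the last step has priority }\lambda]=\lambda\, e_\sigma(\lambda). \tag{5}$$
It follows that
$$g_\sigma(\lambda)=\sum_{\mu\ge\lambda}(\mu-\lambda)e_\sigma(\mu)=\int_\lambda^\infty s_\sigma(\mu)\,d\mu,\qquad w_j=\int_0^\infty s_\sigma(\mu)\,d\mu. \tag{6}$$
We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(0,\infty)$.

> **Algorithm 2: Greedy Gittins.** When job $j$ is released, fix a strategy $\sigma_j$ that minimizes
> $$\gamma_j(\sigma)=w_j(r_j+\mathbb E[D_\sigma])+\sum_{k<j:\ i(\sigma_k)=i(\sigma)}\langle s_\sigma,s_{\sigma_k}\rangle .$$
> Each machine processes an available step of highest priority. Ties go to the job with the smaller number.

**Theorem 2.** *For non-migratory jobs, Greedy Gittins is a deterministic online policy with performance guarantee $3+2\sqrt2$.*

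*Proof.* Let $\Gamma=\sum_j\gamma_j(\sigma_j)$. We first show that the expected cost is at most $\Gamma$. Job $j$ is delayed only by steps on its machine that take precedence over its last step. By (5) and independence, the expected weighted delays that two jobs $j,k$ on the same machine cause each other add up to at most
$$\sum_{\lambda,\mu}\min\{\lambda,\mu\}\,e_{\sigma_j}(\lambda)\,e_{\sigma_k}(\mu)=\langle s_{\sigma_j},s_{\sigma_k}\rangle .$$
Adding the terms $w_j(r_j+\mathbb E[D_{\sigma_j}])$ gives $\Gamma$.

Let $B_i$ be the sum of $s_{\sigma_j}$ over the jobs on machine $i$. Since $s_{\sigma_j}\le\mathbb E[D_{\sigma_j}]$, equation (6) gives $\|s_{\sigma_j}\|^2\le w_j\mathbb E[D_{\sigma_j}]$. Hence
$$\sum_i\|B_i\|^2\le2\Gamma. \tag{7}$$

Now take the plan of Lemma 1 for job $j$. Fixing all its private random choices turns it into a strategy $\sigma_j^*$ with labels. The random strategy $\sigma_j^*$ is independent of the outcomes of job $j$. Put
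$$B_i^*=\sum_j\mathbb E\big[s_{\sigma^*_j}\,\mathbf 1\{i(\sigma_j^*)=i\}\big],\qquad \omega_i(t)=\sum_jw_j\Pr[i(\sigma_j^*)=i,\ V_j>t].$$
Performing the steps with label at most $t$ is a stopping rule for $\sigma_j^*$. So (1) and (6) give, for every $\lambda>0$,
$$\omega_i(0)-\omega_i(t)-\lambda t\le\int_\lambda^\infty B_i^*(\mu)\,d\mu,\qquad\text{where }\ \omega_i(0)=\int_0^\infty B_i^*(\mu)\,d\mu .$$
Thus $\omega_i(t)\ge\int_0^\lambda(B_i^*(\mu)-t)\,d\mu$. Since $B_i^*$ is nonincreasing, the supremum over $\lambda$ yields $\omega_i(t)\ge\int_0^\infty(B_i^*(\mu)-t)^+d\mu$. Integrating over $t$ and summing over $i$, we get
$$\sum_i\|B_i^*\|^2\le2\,\mathrm{OPT}. \tag{8}$$

Finally, $\gamma_j(\sigma_j)\le\mathbb E[\gamma_j(\sigma_j^*)]$. Sum over $j$, and apply Lemma 1, the Cauchy–Schwarz inequality, (7) and (8):
$$\Gamma\le \mathrm{OPT}+\sum_i\langle B_i^*,B_i\rangle\le\mathrm{OPT}+2\sqrt{\mathrm{OPT}\cdot\Gamma}.$$
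Therefore $\sqrt\Gamma\le(1+\sqrt2)\sqrt{\mathrm{OPT}}$. □

## 4 A constant-factor approximation for general jobs

The proof of Theorem 1 would charge a waiting time of $V_j$ for every machine that job $j$ visits. To avoid this, we keep all machines in a known equilibrium by adding simulated traffic.

### 4.1 Sharing the machines

A *route* $R$ is a finite sequence of operations, each consisting of a machine and a positive length. Machines may repeat. We write $|R|$ for the total length.

A *sharing network* has finitely many types of *tokens*. Tokens of type $\tau$ arrive in an independent Poisson stream of rate $\nu_\tau$, follow a fixed route, and leave. A machine that holds $N$ tokens serves each of them at rate $1/N$. We regard operations of different types, or at different positions of a route, as distinct. An operation $o$ has a length $p_o$ and inherits the rate $\nu_o$ of its type. The load of machine $i$ is $\rho_i=\sum_{o\text{ on }i}\nu_op_o$.

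We use the classical product-form theorem, see [5] and [16, Chapter 3]. Its extension to arbitrary service requirements, including constant ones, is due to Barbour [4].

**Proposition 1 ([4, 5, 16]).** *If $\rho_i<1$ for all $i$, the following distribution is stationary for the sharing network. The machines are independent, and machine $i$ holds $N$ tokens with probability $(1-\rho_i)\rho_i^N$. Given $N$, these tokens are independent. Each is in operation $o$ with probability $\nu_op_o/\rho_i$, and the work it has received in $o$ is uniform on $[0,p_o)$.*

Let $R_1,\dots,R_n$ be independent random routes, each with finitely many possible values. Assume that their expected total length on every machine is at most $T$.

> **Algorithm 3: Share($T$).** For each job $j$, let tokens arrive at rate $\nu=1/(eT)$, with independent routes distributed as $R_j$. Start this network in its stationary distribution. The first token of job $j$ to arrive is *real*, and its route is $R_j$ itself. All other tokens are simulated.

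The real routes are independent and have the prescribed distributions. Hence the process is exactly a stationary sharing network. It has one type, of rate $\nu\Pr[R_j=R]$, for each job $j$ and each value $R$, and all its loads are at most $1/e$.

Let $A_j$ be the arrival time of the real token of job $j$. It has mean $eT$ and is independent of the routes. Let $S_j$ be the time this token spends in the network. For $c=0,1,\dots$, let $W_{jc}$ be the work it receives while its machine holds more than $c$ tokens. A unit of work received among $N$ tokens takes $N$ units of time, so
$$S_j=\sum_{c\ge0}W_{jc},\qquad 0\le W_{jc}\le|R_j|. \tag{9}$$

**Lemma 3.** $\mathbb E[W_{jc}\mid R_j]\le(c+1)e^{-c}\,|R_j|$.

*Proof.* The case $c=0$ is trivial, so let $c\ge1$. Fix the type $\tau$ that belongs to job $j$ and a value $R$. Call work *crowded* if it is done on a token of type $\tau$ while its machine holds more than $c$ tokens. By Proposition 1, crowded work is done at every moment at the expected rate
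$$\sum_{o\in R}\frac{\nu_\tau p_o}{\rho_{i(o)}}\,\rho_{i(o)}^{\,c+1}\le\nu_\tau|R|e^{-c},$$
where $i(o)$ is the machine of $o$.

Cut time into consecutive windows $0,1,2,\dots$ of length $c/\nu$. Let $M(u,v)$ be the expected crowded work done during window $v$ on tokens that arrived in window $u$. By stationarity, $M(u,v)=M(0,v-u)$. Hence, for every $v$,
$$\sum_{v'=0}^vM(0,v')=\sum_{u=0}^vM(u,v)\le\frac c\nu\,\nu_\tau|R|e^{-c}.$$
Letting $v\to\infty$, the tokens that arrive in window $0$ receive expected crowded work at most $c\,e^{-c}|R|\Pr[R_j=R]$ in total.

If $R_j=R$, the real token is one of these tokens unless $A_j\ge c/\nu$. That event has probability $e^{-c}$ and is independent of $R_j$. On it we use $W_{jc}\le|R|$. Together,
$$\mathbb E\big[W_{jc}\,\mathbf 1\{R_j=R\}\big]\le(c+1)e^{-c}|R|\Pr[R_j=R].\qquad\square$$

### 4.2 Merging plans into a policy

Suppose that every job has a plan, and let $\kappa:[1,\infty)\to\mathbb R\cup\{\infty\}$ be measurable. For $T\ge\max\{1,r_j\}$, let $R_j(T)$ be the route formed by the steps of the trace of job $j$ with label at most $\kappa(T)$. For smaller $T$, let $R_j(T)$ be empty.

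We call $\kappa$ *admissible* if, for all $T$, the routes $R_j(T)$ have expected total length at most $T$ on every machine. Define
$$Q_j=\int_0^\infty\mathbf 1\{R_j(T)\text{ is not the whole trace}\}\,dT .$$

> **Algorithm 4: Phases.** Draw $\xi$ uniformly from $[0,1)$ and put $T_k=4^{k+\xi}$ for $k\in\mathbb Z$. Phase $k$ is the interval $[8T_k,32T_k)$. If $T_k<1$, stay idle. Otherwise run Share($T_k$) on the routes $R_j(T_k)$, with fresh randomness, until the phase ends. A machine that serves a real token works on the corresponding step of the job, unless that step is already complete. In all other cases it is idle.

Real tokens repeat the steps completed in earlier phases, even for finished jobs. Simulated routes are drawn from the original distributions, whatever has been observed in the meantime. In this way Lemma 3 applies to each phase.

We check that this is a valid policy. When a real token finishes an operation, the corresponding step is complete. Its outcome, and thus the next operation of the token, is then known. The lengths of the current operations are known, and arrival times can be drawn in advance. So the time of the next arrival, end of an operation or end of the phase can be computed. Up to that time, each machine serves its tokens one after another in equal slices, as in the proof of [19, Lemma 3]. This gives every token the same work as sharing does.

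A job has one real token per phase, so it never uses two machines at once. It is processed only in phases with $T_k\ge r_j$, which begin after its release. The policy is online if the plans of the jobs released by time $T$, and the value $\kappa(T)$, depend only on these jobs.

**Theorem 3.** *For any plans and any admissible $\kappa$, the policy Phases satisfies, for every job $j$,*
$$\mathbb E[C_j]\le35\,\mathbb E[Q_j]+20\,\mathbb E[D_j].$$

*Proof.* Fix $j$, and condition on $\xi$ for now. We use the following variables for phase $k$.

- $Y_k$ is the amount of time in the phase that lies before $C_j$. Thus $C_j=\sum_kY_k$.
- $I_k$ indicates that job $j$ is unfinished at the start of the phase.
- $F_k$ indicates that $R_j(T_k)$ is not the whole trace.
- $A^k$ and $S^k$ are the values of $A_j$ and $S_j$ in the network of the phase, imagined to run forever.

Put $\theta=3-e$. If $F_k=0$, then $Y_k\le I_k\min\{24T_k,A^k+S^k\}$. So in all cases
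$$Y_k\le24T_kF_k+I_k(A^k+\theta T_k)+\min\{24T_k,(S^k-\theta T_k)^+\}. \tag{10}$$
For $T_k<1$ we have $F_k=1$, and the first term alone suffices.

The arrival time $A^k$ is independent of $I_k$, so the second term has expectation $3T_k\mathbb E[I_k]$. If $I_k=1$, then $Y_{k-1}=24T_{k-1}=6T_k$. The expectation of the second term is therefore at most $\frac12\mathbb E[Y_{k-1}]$.

For the third term, write $T=T_k$ and $R=R_j(T)$. In (9), the terms with $(c+1)|R|\le\theta T$ add up to at most $\theta T$. By Lemma 3, the expectation of the third term given $R$ is at most $G(|R|,T)$, where
$$G(D,T)=\min\Big\{24T,\ D\sum_{c:\ (c+1)D>\theta T}(c+1)e^{-c}\Big\}.$$
The function $G$ is nondecreasing in $D$, and $|R|\le D_j$.

Sum (10) over $k\le K$ and take expectations. Since $\sum_{k\le K}Y_k\le32T_K$ is bounded, the terms $\frac12\mathbb E[Y_{k-1}]$ can be moved to the left side. Letting $K\to\infty$ gives
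$$\tfrac12\mathbb E[C_j\mid\xi]\le\sum_k\mathbb E\big[24T_kF_k+G(D_j,T_k)\,\big|\,\xi\big].$$
Averaging over $\xi$ turns a sum $\sum_k\phi(T_k)$ into $\frac1{\ln4}\int_0^\infty\phi(T)\,\frac{dT}T$. Hence
$$\mathbb E[C_j]\le\frac2{\ln4}\Big(24\,\mathbb E[Q_j]+\mathbb E\int_0^\infty G(D_j,T)\,\frac{dT}T\Big). \tag{11}$$

To bound the integral, use the first term of the minimum for $T\le D/10$ and the second for larger $T$:
$$\int_0^\infty G(D,T)\,\frac{dT}T\le2.4\,D+D\sum_{c\ge0}(c+1)e^{-c}\ln\frac{10(c+1)}\theta .$$
The weights $(c+1)e^{-c}$ add up to $(1-1/e)^{-2}<2.51$. The weighted mean of $c+1$ is $(e+1)/(e-1)<2.17$. Since $\theta>0.28$ and the logarithm is concave, the sum is at most $2.51\ln77.5<11$. So the integral is at most $13.4\,D$. As $2/\ln4<1.45$, the theorem follows from (11). □

For plans that satisfy (1) and have labels at least $\max\{1,r_j\}$, the function $\kappa(T)=T$ is admissible and gives $Q_j=V_j$. The plans of Lemma 1 therefore yield the structural result.

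**Corollary 1.** *For every policy $\Pi^*$ of finite expected cost there is a policy in which every job follows a plan of its own and $\mathbb E[C_j]\le55\,\mathbb E[C_j^*]$ for all $j$.*

**Theorem 4.** *For general jobs there is a randomized offline policy with performance guarantee $56$ that runs in expected polynomial time.*

*Proof.* Apply Lemma 2 with $\alpha=35$, $\beta=20$ and $\varepsilon=1/35$, and run Phases with $\kappa(T)=T$. The guarantee follows from Theorem 3 and (2).

A phase involves $O(n+m)$ tokens in expectation. Their number is a sum of independent geometric and Poisson variables, so every fixed moment of it is polynomially bounded. A route has at most as many operations as its job has states.

Arriving simulated tokens are generated by running the plans. For an initial token on machine $i$, only the remainder of its route matters. It is generated by choosing a pair $(a,k)$ with $t_k\le T$ with probability proportional to $p_{ia}x_{iak}$ and continuing the plan from there.

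Finally, the number of non-idle phases is $O(\log\max_jC_j)$. By Theorem 3 and Jensen's inequality, its expectation is polynomial in the input size. □

## 5 General jobs that arrive online

The linear program of Lemma 2 needs all jobs in advance. We now choose the plans one at a time, and then show that the resulting logarithmic loss cannot be avoided.

### 5.1 A greedy policy

Let $d=\max\{2,\lceil\log_2m\rceil\}$. In this subsection labels are integers. They no longer stand for fixed times, because the time that a label should represent depends on jobs yet to come.

With a plan $\pi$ for job $j$ we associate the vector $z(\pi)$ with entries
$$U_k=w_j\Pr[V_j>k],\qquad \ell_{ik}=\mathbb E[L_{ij}(k)]\qquad(k\in\mathbb Z,\ i=1,\dots,m).$$
For a sum $z$ of such vectors, define
$$\Phi_k(z)=U_k+\sum_i\Big(\frac{\ell_{ik}}{2^k}\Big)^d,\qquad\Psi(z)=\sum_{k\in\mathbb Z}2^k\,\Phi_k(z)^{1+1/d}.$$
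The unfinished weight at label $k$ is at most $\Phi_k$, and every load at label $k$ is at most $2^k\Phi_k^{1/d}$. The $k$-th term of $\Psi$ is the product of these two bounds.

> **Algorithm 5: Greedy Plans.** When job $j$ is released, let $z^{j-1}$ be the sum of the vectors of the earlier plans. Choose a plan $\pi$ that minimizes $\Psi(z^{j-1}+z(\pi))+w_j\mathbb E[D_j]$ up to an additive error $w_j$.
>
> Run Phases, where $\kappa(T)\in\mathbb Z\cup\{\infty\}$ is the supremum of all $k$ such that $\sum_{j:\,r_j\le T}\mathbb E[L_{ij}(k)]\le T$ for every $i$.

The expected loads tend to $0$ as $k\to-\infty$, so $\kappa$ is well defined. It is admissible by construction, and the policy is online.

Let $\tilde\Phi_k$ and $\tilde\Psi$ be defined like $\Phi_k$ and $\Psi$, with $4d\,\ell_{ik}$ in place of $\ell_{ik}$.

**Lemma 4.** *For all nonnegative vectors $z$ and $y$, we have $\Psi(z+y)\le\frac74\Psi(z)+3\tilde\Psi(y)$.*

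*Proof.* By convexity, $(a+b)^p\le(1-\eta)^{1-p}a^p+\eta^{1-p}b^p$ for $a,b\ge0$, $p\ge1$ and $0<\eta<1$. With $p=d$ and $\eta=1/(4d)$, this gives
$$\Phi_k(z+y)\le\tfrac43\Phi_k(z)+\tilde\Phi_k(y).$$
Apply it again with $p=1+1/d\le\frac32$ and $\eta=\frac15$. The claim follows from $(\frac54)^{1/2}(\frac43)^{3/2}<\frac74$ and $\sqrt5<3$. □

A plan whose labels are all $0$ has finite $\tilde\Psi$. So Lemma 4 also shows that the potential stays finite throughout Algorithm 5.

**Lemma 5.** *The plans of Lemma 1 can be given integer labels such that the sum $y$ of their vectors satisfies $\tilde\Psi(y)\le192\,d\cdot\mathrm{OPT}$.*

*Proof.* Let $f(t)=\sum_jw_j\Pr[C_j^*>t]$. This function is nonincreasing and right-continuous, and its integral is $\mathrm{OPT}$. For $k\in\mathbb Z$ put
$$\tau_k=\inf\Big\{t\ge0:\ f(t)\le\Big(\frac{8dt}{2^k}\Big)^d\Big\},\qquad h_k=\Big(\frac{8d\,\tau_k}{2^k}\Big)^d.$$
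Then $0<\tau_k<\infty$ and
$$f(\tau_k)\le h_k\le f(t)\qquad\text{for all }t<\tau_k. \tag{12}$$
The sequence $\tau_k$ is nondecreasing and tends to $0$ as $k\to-\infty$. As $k\to\infty$, either $\tau_k\to\infty$ or $h_k\to0$, and in both cases $f(\tau_k)\to0$. So we can almost surely replace every label $t$ by the least $k$ with $t\le\tau_k$.

The vector $y$ then has entries $U_k=f(\tau_k)$ and, by (1), $\ell_{ik}\le\tau_k$. Since $m\le2^d$, we get $\tilde\Phi_k(y)\le2h_k$, and therefore
$$2^k\,\tilde\Phi_k(y)^{1+1/d}\le2^{3/2}\,h_k\cdot2^kh_k^{1/d}\le24\,d\,\tau_kh_k .$$

It remains to show that $\sum_k\tau_kh_k\le8\,\mathrm{OPT}$. By (12), the open rectangle $(\tau_k/2,\tau_k)\times(h_k/2,h_k)$ lies below the graph of $f$. Its area is $\tau_kh_k/4$. If it contains a given point, then $\tau_k$ and $h_k$ are determined up to a factor $2$ each. Hence $2^k=8d\,\tau_kh_k^{-1/d}$ is determined up to a factor $2^{1+1/d}<4$. So no point lies in more than two rectangles, and their total area is at most $2\,\mathrm{OPT}$. □

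**Theorem 5.** *For general jobs and $m\ge2$, Greedy Plans is a randomized online policy with performance guarantee $O(\log m)$.*

*Proof.* Let $z=z^n$. Let $y_j$ be the vector of the plan of Lemma 5 for job $j$, and put $y^j=y_1+\dots+y_j$ and $y=y^n$. That plan has expected length at most $\mathbb E[C_j^*]$, and $C_j^*\ge1$. So the greedy choice satisfies
$$\Psi(z^j)-\Psi(z^{j-1})+w_j\mathbb E[D_j]\le\Psi(z^{j-1}+y_j)-\Psi(z^{j-1})+2w_j\mathbb E[C_j^*].$$

On nonnegative vectors, every partial derivative of every term of $\Psi$ is nondecreasing in all coordinates. Hence $\Psi(x+y_j)-\Psi(x)$ is nondecreasing in $x$. Since $z^{j-1}\le z+y^{j-1}$, the difference on the right is at most $\Psi(z+y^j)-\Psi(z+y^{j-1})$. Summing over $j$ and applying Lemma 4, we obtain
$$\Psi(z)+\sum_jw_j\mathbb E[D_j]\le\Psi(z+y)-\Psi(z)+2\,\mathrm{OPT}\le\tfrac34\Psi(z)+3\tilde\Psi(y)+2\,\mathrm{OPT}.$$
By Lemma 5, both $\Psi(z)$ and $\sum_jw_j\mathbb E[D_j]$ are $O(d)\cdot\mathrm{OPT}$.

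We now bound $\sum_jw_j\mathbb E[Q_j]$, writing $\Phi_k=\Phi_k(z)$. The values $T<\max\{1,r_j\}$ contribute at most $\mathrm{OPT}$ in total. Other values of $T$ contribute nothing if $\kappa(T)=\infty$.

Suppose that $\kappa(T)=k$ is finite. Then the released jobs whose route is not the whole trace have expected weight at most $\Phi_k$. Moreover, some expected load at label $k+1$ exceeds $T$, so $T<2^{k+1}\Phi_{k+1}^{1/d}$. Using $ab^{1/d}\le a^{1+1/d}+b^{1+1/d}$, we conclude that
$$\sum_jw_j\mathbb E[Q_j]\le\mathrm{OPT}+\sum_k2^{k+1}\Phi_k\Phi_{k+1}^{1/d}\le\mathrm{OPT}+3\Psi(z).$$
Theorem 3 completes the proof. □

### 5.2 A matching lower bound

A decision about a job that is known to be long can be postponed at little cost. In the following instance most jobs turn out to be short, so decisions must be made quickly. Their consequences appear much later, through the few jobs that turn out to be long.

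**Theorem 6.** *Let $H\ge2$ be an integer and $m\ge2^H+1$. For general jobs, no online policy, even a randomized one, has a performance guarantee below $H/160$. This holds already for unit weights.*

*Proof.* One machine is the *gate*. Another $M=2^H$ machines form the leaves of a complete binary tree. Choose a path $v_0,v_1,\dots,v_H$ from the root to a leaf uniformly at random. Put $\Lambda=H^2$ and
$$P=\Lambda^{2H+1},\qquad Z=M^2P,\qquad t_h=M\Lambda^{H+h},\qquad N_h=M\Lambda^{H+1-h}.$$
For $h=1,\dots,H$ we have $N_ht_h=Z$, $N_h\le t_h$ and $t_{h+1}=\Lambda t_h\ge2t_h$.

In round $h=1,\dots,H$, we release $N_h$ jobs of weight $1$ at time $t_h$. Each has two possible first steps, one for each child of $v_{h-1}$. Both take one time unit on the gate. With probability $1-M/N_h$ the job is then complete. Otherwise it is *long* and must visit, from left to right, all leaves in the subtree of the chosen child, for time $P$ on each.

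An offline policy can choose, in every round $h<H$, the child different from $v_h$, since $v_h$ is apparent from the jobs of round $h+1$. In round $H$ it chooses either child. Different rounds then use disjoint sets of leaves. The gate steps of round $h$ are done by time $2t_h$. If $X$ jobs of the round are long, pipelining completes them within a further $(X+M)P$ time units. Since $\mathbb E[X]=M$ and $\mathbb E[X^2]\le M^2+M$, the expected cost of the round is at most
$$2t_hN_h+P\,\mathbb E[X(X+M)]\le5Z.$$
So for every path there is an offline policy of expected cost at most $5HZ$.

Now consider an online policy, and take expectations over the path as well. Call a job of round $h$ *early* if its gate step is completed before time $t_{h+1}$. If in some round the expected number of early jobs is less than $N_h/2$, then the expected cost is at least $N_ht_{h+1}/2=H^2Z/2$.

Suppose that this happens in no round. Given $v_{h-1}$, everything the policy sees before time $t_{h+1}$ is independent of $v_h$. So an early job has chosen $v_h$ with probability $1/2$. Given that it is early and has made this choice, it is long with probability $M/N_h$, and then it must visit the leaf $v_H$. Hence the number $Y$ of jobs that visit $v_H$ satisfies $\mathbb E[Y]\ge HM/4$. Each of them needs time $P$ on this machine, so their completion times add up to at least $PY^2/2$. By Jensen's inequality, the expected cost is at least $H^2Z/32$.

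In both cases there is a path for which the online policy has expected cost at least $H^2Z/32$. Dividing by $5HZ$ proves the theorem. □
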